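# Sufficient moment conditions for geometric and polynomial ergodicity of asymptotically non-expansive random-walk-type Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jarner and Tweedie showed that a rate of ergodicity for a random-walk-type chain forces moments on its invariant distribution. We prove converses under lower bounds on the Ollivier curvature at infinity, assuming neither reversibility nor a drift condition. The chains live on a proper geodesic space or a locally finite graph, satisfy standard irreducibility and support conditions, and have jump lengths dominated by an integrable variable. For elliptic chains with exponentially bounded jumps and curvature at least $-o(1/|x|)$, geometric ergodicity is equivalent to an exponential moment. For elliptic chains with curvature at least $-c\sigma^2/(2|x|^2)$, where $\sigma^2$ is a lower bound on the local variance, one moment of order $s>c-1$ makes polynomial ergodicity of every order equivalent to the corresponding moment condition. A moment of order $0<s\le c-1$ gives every polynomial rate below $s/(1+c-s)$. The order $o(1/|x|)$, the threshold $c-1$ and the exponent cannot be improved. As an application, irreducible Markovian join-the-shortest-queue networks with single arrivals are geometrically ergodic whenever they are stable.

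*Keywords:* Foster–Lyapunov functions; geometric and polynomial ergodicity; Ollivier curvature; queueing networks

## 1. Introduction

Let $\mathbf X=(X_0,X_1,\ldots)$ be a Markov chain with kernel $P$ on an unbounded metric space $(E,d)$ whose closed balls are compact. The space is either geodesic, such as a closed convex subset of $\mathbb R^N$ with any norm, or a connected graph with its graph distance. Geodesics $(z_s)_{0\le s\le\ell}$ are parametrized by length, with integer $s$ on a graph. We fix $o\in E$, put $|x|=d(o,x)$, and write $B(x,r)$ for open balls. Markov chain terminology is that of Meyn and Tweedie (1993).

Our standing assumptions are as follows. The chain is $\psi$-irreducible, aperiodic and positive recurrent, bounded sets are small, and the invariant distribution $\pi$ charges every non-empty open set. The chain is of *random walk type*, in the sense that the jump length $D=d(X_0,X_1)$ satisfies

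$$\mathsf P_x(D\ge t)\le h(t)\quad(x\in E,\ t\ge0),\qquad \int_0^\infty h(t)\,dt<\infty, \tag{1}$$

for a non-increasing $h$. The jumps are *exponentially bounded* if $h$ can be chosen to decay exponentially.

Let $\tau_C=\inf\{n\ge1:X_n\in C\}$. The chain is *polynomially ergodic of order* $(\alpha,\beta)$, where $\alpha,\beta\ge0$, if

$$\sup_{x\in C}\mathsf E_x\Big[\sum_{k=0}^{\tau_C-1}(k+1)^\beta(1+|X_k|)^\alpha\Big]<\infty \tag{2}$$

for a small set $C$ with $\pi(C)>0$. It is *geometrically ergodic* if (2) holds with the summand replaced by $\rho^k$ for some $\rho>1$.

Jarner and Tweedie (2003) proved three necessary conditions:

- geometric ergodicity implies $\pi(e^{\lambda|x|})<\infty$ for some $\lambda>0$ (their Theorem 2.2);
- under (1), condition (2) implies $\pi(|x|^{\alpha+\beta})<\infty$ (Theorem 3.2);
- under (1), $\pi(|x|^s)<\infty$ implies $\int|x|^{s+1}P(z,dx)<\infty$ for $\pi$-almost all $z$ (Corollary 3.4).

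These are stated in Euclidean space, but their proofs use only the triangle inequality and apply here. Under further assumptions on the drift and the increments, the same paper replaces $\alpha+\beta$ by $\alpha+\eta\beta$ with $\eta\le2$. Hairer (2009) and Brešar and Mijatović (2024) give related lower bounds in terms of sub- and supermartingales.

To turn a necessary condition into an exact rate, one has to find a Foster–Lyapunov function for the model at hand, as Jarner and Roberts (2007) do for Metropolis algorithms. For queueing networks the usual route is to prove stability of a fluid model (Dai and Meyn 1995), and even a stable fluid limit need not give geometric ergodicity (Gamarnik and Meyn 2010). In this paper we ask when the moments of $\pi$ are themselves sufficient. Some hypothesis is needed, since a chain can be slow in regions too rarely visited to affect the moments.

Our hypothesis compares the kernel at different points. Let $W(x,y)$ be the Wasserstein distance between $P(x,\cdot)$ and $P(y,\cdot)$, that is, the supremum of $Pw(x)-Pw(y)$ over 1-Lipschitz $w$. Any coupling of one step bounds it from above. Put

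$$\begin{aligned}\omega(r)&=\sup\{W(x,y)-d(x,y):\ |y|\ge r,\ d(x,y)\le|y|/2\},\\ \kappa(r)&=\sup\{(W(x,y)/d(x,y)-1)^+:\ |y|\ge r,\ 0<d(x,y)\le1\}.\end{aligned} \tag{3}$$

Thus $-\kappa(r)$ is a lower bound outside $B(o,r)$ for the curvature of Ollivier (2009). We call $\mathbf X$ *asymptotically non-expansive* if $\omega(r)\to0$. Summing along geodesics shows that this holds when $\kappa(r)=o(1/r)$. The condition does not make the chain move inwards: every random walk on $\mathbb R^N$ with integrable increments has $\kappa=0$, whatever its mean.

Let $\Delta(x,y)=\sup_A|P(x,A)-P(y,A)|$. We call $\mathbf X$ *elliptic* if there is $p>0$ such that, for all sufficiently large $|y|$,

$$P(y,B(x,1/4))\ge p,\qquad \Delta(x,y)\le1-p\qquad\text{whenever }d(x,y)\le1. \tag{4}$$

On a graph it suffices that the chain stays put, and moves to each neighbour, with probability at least $p$. In a geodesic space the unit of length can be chosen freely.

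Section 2 shows that an elliptic, asymptotically non-expansive chain with exponentially bounded jumps is geometrically ergodic if and only if $\pi$ has an exponential moment. If $\kappa$ vanishes eventually, neither ellipticity nor the moment has to be assumed.

Section 3 treats elliptic chains with $\limsup 2r^2\kappa(r)/\sigma^2\le c$, where $\sigma^2$ is a variance bound defined there. Suppose that $\pi(|x|^s)<\infty$.

- If $s>c-1$, then for all $\alpha,\beta$ condition (2) is equivalent to $\pi(|x|^{\alpha+\beta})<\infty$. With exponentially bounded jumps the chain is geometrically ergodic, so one polynomial moment forces an exponential one.
- If $s\le c-1$, then (2) holds whenever $\alpha+(1+c-s)\beta<s$.

Examples show that these results are sharp over the classes considered. Section 4 gives applications to queueing networks and the Metropolis algorithm.

The closest earlier results say that concentration implies a spectral gap under a curvature bound. Milman (2009, 2010) proved this for reversible diffusions, where exponential concentration suffices if the curvature is non-negative. Erbar and Fathi (2018) studied discrete analogues, and Münch (2023) proved one for finite reversible chains of non-negative Ollivier curvature. For non-negatively curved chains that need not be reversible, Münch and Salez (2023) bound mixing times on finite spaces, and Ollivier (2009, Section 5) derives exponential tails from the existence of an attracting point. Those results are quantitative, whereas ours concern the order of the rate. Ours allow negative curvature together with non-reversibility, and identify how much negative curvature can be allowed.

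The proof constructs a candidate Lyapunov function as the value of an impulse control problem, in the sense of Bensoussan and Lions (1984). If the candidate fails, a convex function of it is almost subharmonic, which forces $\pi$ to have a heavy tail. That use of subharmonic functions goes back to Tweedie (1976). Composing an extremal Lipschitz function with a scalar function is also central in Münch (2023).

## 2. Geometric ergodicity

We say that $\mathbf X$ has *linear drift* if there are a measurable $V:E\to[0,\infty)$ and constants $C,R$ with

$$|V(x)-V(y)|\le C(1+d(x,y))\quad(x,y\in E),\qquad PV(x)\le V(x)-1\quad(|x|>R). \tag{5}$$

**Lemma 2.1.** *Linear drift and exponentially bounded jumps imply geometric ergodicity.*

*Proof.* For small $\theta>0$, the inequality $e^z\le1+z+z^2e^{|z|}$ gives $Pe^{\theta V}\le(1-\theta+O(\theta^2))e^{\theta V}$ on $\{|x|>R\}$. On the complementary small set $Pe^{\theta V}$ is bounded. Theorem 15.0.1 of Meyn and Tweedie (1993) applies. $\square$

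Put $b=\max\{1,\int h\}$ and $T_R=\inf\{n\ge0:|X_n|\le R\}$. By Markov's inequality,

$$\mathsf P_x(T_R<n)\le \frac{nb}{|x|-R}\qquad(|x|>R). \tag{6}$$

Let $K(t,L)$ be the supremum of $W(z_0,z_\ell)-\ell$ over geodesics of length $\ell\le L$ with $|z_s|\ge t+s$ for all $s$. It is non-increasing in $t$, and $0\le K\le2b$. Cutting the geodesic into pieces of length at most $\lfloor t/2\rfloor$, or at most 1, gives for $t\ge2$

$$K(t,L)\le(1+4L/t)\,\omega(t),\qquad K(t,\infty)\le\sum_{j\ge0}\kappa(t+j). \tag{7}$$

### 2.1. A candidate Lyapunov function

Fix an integer $r_0\ge4$ and put $r_1=r_0+4$. The construction has parameters $\epsilon\in[0,1]$, $\delta\in(0,1]$, $R\ge r_1$ and $L\in(0,\infty)$. For measurable $f:E\to[0,L]$ define

$$Gf(x)=1_{\{|x|>r_1\}}\min\{L,\ Pf(x)+\delta1_{\{|x|>R\}}\},$$

$$Sf(y)=\max\Big\{Gf(y),\ \sup_x[Gf(x)-d(x,y)]-\epsilon\Big\}.$$

Informally, a controller earns $\delta$ for each step spent outside a ball, and may move the chain at a cost of $\epsilon$ plus the distance moved.

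The operator $S$ is monotone and commutes with increasing limits. Hence $S^n0$ increases to a fixed point $u$. Put

$$g=Gu,\qquad w(y)=\sup_x[g(x)-d(x,y)].$$

Then $w$ is 1-Lipschitz and $u=\max\{g,w-\epsilon\}$, so that

$$0\le u\le L,\qquad w-\epsilon\le u\le w,\qquad |u(x)-u(y)|\le1+d(x,y), \tag{8}$$

$$u(x)\ge\min\{L,\ Pu(x)+\delta1_{\{|x|>R\}}\}\qquad(|x|>r_1). \tag{9}$$

Induction on $n$ in (9) gives

$$u(x)\ge\delta\,\mathsf E_x[T_R\wedge n]\qquad\text{whenever }n\delta\le L. \tag{10}$$

We call $u$ *anchored* if $w(o)=0$, in which case $u(x)\le|x|$. If $u$ is anchored for every $L$, the other parameters being fixed, then $\mathbf X$ has linear drift. Indeed, $u$ increases with $L$, and $V=\lim_{L\to\infty}u/\delta$ satisfies (5) by (8), (9) and monotone convergence.

To study the case where $u$ is not anchored, put

$$v=u-w(o),\qquad\gamma=u-Pu,\qquad\xi=u(X_1)-u(X_0).$$

Note that $v(x)\le\min\{|x|,L\}$. Call $y$ *exceptional* if $v(y)>r_0$ and $\gamma(y)>\delta1_{\{|y|>R\}}$. The next lemma shows that at such a point curvature limits the downward drift $\gamma$, while ellipticity makes $\xi$ fluctuate.

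**Lemma 2.2.** *Let $y$ be exceptional, $t=v(y)$ and $0<\zeta<1/4$. There is a geodesic $(z_s)$ of length $\ell\le L$ from $y$ to a point $x$ such that*

$$w(z_s)\ge w(y)+s-\zeta,\qquad|z_s|\ge t-1+s, \tag{11}$$

$$\ell+\epsilon+\gamma(y)-\delta-\zeta\ \le\ Pu(x)-Pu(y)\ \le\ W(x,y)+\epsilon\Delta(x,y). \tag{12}$$

*In particular, $\gamma(y)\le\delta+K(t-1,L)$. If moreover*

$$\text{(4) holds at all points of norm at least } r_0,\qquad\delta+\omega(r_0)<\epsilon p, \tag{13}$$

*then $\mathsf P_y(\xi\ge1/2)\ge p$.*

*Proof.* Since $g(y)\le Pu(y)+\delta1_{\{|y|>R\}}<u(y)$, we have $u(y)=w(y)-\epsilon$. Choose $x$ with $g(x)-d(x,y)\ge w(y)-\zeta$, and a geodesic from $y$ to $x$. Its length is at most $L$ because $g\le L$ and $w(y)>r_0$. The inequalities $w(z_s)\ge g(x)-(\ell-s)$ and $|z_s|\ge w(z_s)-w(o)$ give (11).

The left side of (12) follows from

$$Pu(x)+\delta\ge g(x)\ge w(y)+\ell-\zeta=Pu(y)+\gamma(y)+\epsilon+\ell-\zeta.$$

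The right side holds because $w$ is 1-Lipschitz and $0\le w-u\le\epsilon$. Thus $\gamma(y)\le\delta+\zeta+K(t-1,L)$, and we let $\zeta\to0$.

Now assume (13) and take $\zeta<\epsilon p-\delta-\omega(r_0)$. If $\ell\le1$, then (12) gives $\gamma(y)\le\delta+\zeta+\omega(r_0)-\epsilon p<0$, which is impossible. So $\ell>1$. For $z\in B(z_1,1/4)$, (11) gives

$$u(z)\ge w(z)-\epsilon\ge u(y)+3/4-\zeta\ge u(y)+1/2,$$

and (4) completes the proof. $\square$

Let $m\le r_0$ be a positive integer and let $\xi_m=\max\{-m,\min\{\xi,m\}\}$. For $k\ge0$ put $\Phi_k(z)=\int_0^z(e^{kt}-1)\,dt\ge0$. We call a non-increasing function $k:[0,\infty)\to[0,\infty)$ *admissible up to level* $r$ if

$$\mathsf E_y[\Phi_{k(v(y))}(\xi_m)]\ge\gamma(y)\qquad\text{for every exceptional }y\text{ with }v(y)\le r.$$

Since $\Phi_k(z)\ge kz^2/2$ for $z\ge0$, Lemma 2.2 shows that under (13)

$$\mathsf E_y[\Phi_k(\xi_m)]\ge pk/8\qquad(y\text{ exceptional},\ k\ge0). \tag{14}$$

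All our sufficient conditions come from the following inequality.

**Lemma 2.3.** *There is $c_0>0$, depending only on the chain and on $r_0$, with the following property. Let $k$ be admissible up to level $r\ge r_0$, and put $I(t)=\exp\int_0^tk$. If $u$ is not anchored, then*

$$c_0\le\delta\int_{|x|>R}I(|x|\wedge r)\,\pi(dx)+\big(\delta+K(r-1,L)\big)I(r)\,\pi(v>r). \tag{15}$$

*Proof.* We first find a level across which $v(X_n)$ has a stationary flow bounded away from zero. As $w(o)>0$, there is $x$ with $g(x)-|x|>\max\{0,w(o)-1\}$, and necessarily $|x|>r_1$. Let $z$ be the point with $|z|=r_1$ on a geodesic from $o$ to $x$. Then $w(z)\ge w(o)+r_1-1$. By (8), the function $\phi=\min\{1,(v-r_0)^+\}$ equals 1 on $B(z,1)$ and 0 on $B(o,1)$.

Cover $\{|x|\le r_1\}$ by finitely many open balls $B_i$ of radius $1/2$. By irreducibility and full support there are $n_i\ge1$ with

$$q_i=\mathsf P_\pi(X_0\in B(o,1),\ X_{n_i}\in B_i)>0.$$

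Put $q=\min_iq_i/n_i$ and $c_0=q^2/2$. Some $B_i$ lies in $B(z,1)$, so telescoping and stationarity give $\mathsf E_\pi(\phi(X_1)-\phi(X_0))^+\ge q$. Define

$$J(a)=\mathsf E_\pi[(v(X_1)-a)^+;\ v(X_0)\le a].$$

Then

$$\int_{r_0}^{r_0+1}J(a)\,da\ge\tfrac12\mathsf E_\pi\big[((\phi(X_1)-\phi(X_0))^+)^2\big]\ge c_0.$$

Fix $a\in[r_0,r_0+1]$ with $J(a)\ge c_0$.

Let $H$ be the continuous function that vanishes on $(-\infty,a]$ and satisfies

$$H'(t)=\exp\int_{a-m}^{(t-m)\wedge r}k\qquad(t>a).$$

It is convex, and $1\le H'(t)\le I(t\wedge r)$ for $t>a$. Since $v$ is bounded, the function $F=P(H\circ v)-H\circ v$ satisfies $\pi(F)=0$. The integral of $F$ over $\{v\le a\}$ is at least $J(a)\ge c_0$.

Now let $t=v(y)>a$ and put $Q(z)=H(t+z)-H(t)-H'(t)z\ge0$. Then

$$F(y)=-H'(t)\gamma(y)+\mathsf E_yQ(\xi).$$

If $y$ is not exceptional, this gives $F(y)\ge-\delta1_{\{|y|>R\}}I(|y|\wedge r)$. If $y$ is exceptional and $t>r$, Lemma 2.2 gives $F(y)\ge-(\delta+K(r-1,L))I(r)$.

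Finally, let $y$ be exceptional with $t\le r$. Because $k$ is non-increasing,

$$H'(t+z)\ge H'(t)e^{k(t)z}\quad(0\le z\le m),\qquad H'(t+z)\le H'(t)e^{k(t)z}\quad(z\le0).$$

Hence $Q(z)\ge H'(t)\Phi_{k(t)}(z)$ for $|z|\le m$. Convexity gives $Q(\xi)\ge Q(\xi_m)$, so $F(y)\ge0$ by admissibility. Inserting these bounds in $\pi(F)=0$ proves (15). $\square$

### 2.2. Exponential moments and geometric ergodicity

We begin with chains that have no negative curvature at infinity. These need not be elliptic.

**Theorem 2.4.** *If $\kappa(r)=0$ for some $r$, then $\mathbf X$ has linear drift. If in addition the jumps are exponentially bounded, then $\mathbf X$ is geometrically ergodic.*

*Proof.* By (7) we can choose $r_0$ with $K(r_0-1,\infty)=0$. Take $\epsilon=0$, $m=1$ and $R=r_1$. The function $k=0$ is vacuously admissible up to level $r=r_0$, and the right side of (15) is at most $2\delta$. For $\delta<c_0/2$, therefore, $u$ is anchored for every $L$. This gives linear drift, and Lemma 2.1 gives the rest. $\square$

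**Theorem 2.5.** *Let $\mathbf X$ be elliptic and asymptotically non-expansive. If*

$$\int e^{\lambda|x|}\,\pi(dx)<\infty\qquad\text{for some }\lambda>0, \tag{16}$$

*then $\mathbf X$ has linear drift. If the jumps are exponentially bounded, then $\mathbf X$ is geometrically ergodic if and only if (16) holds.*

*Proof.* The second statement follows from the first, Lemma 2.1 and Theorem 2.2 of Jarner and Tweedie (2003). To prove the first, we construct an anchored function at each large scale and then combine the scales.

Take $\epsilon=m=1$, and fix $r_0$ and $\delta<\lambda p/8$ satisfying (13). For $R\ge r_1$ let $u_R$ be the function $u$ with $L=8R$. By (14) and Lemma 2.2,

$$k(t)=\frac8p\big(\delta+K(t-1,8R)\big)$$

is admissible up to every level. By (7), $K(tR-1,8R)\to0$ as $R\to\infty$ for each $t\in(0,1]$. Since $K\le2b$, dominated convergence gives

$$\log I(R)=8\delta R/p+o(R).$$

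With $r=R$, the right side of (15) is at most $(2\delta+2b)I(R)\pi(|x|>R)$. This tends to zero by (16). So $u_R$ is anchored for all $R\ge R_0$, say.

Put $\theta=\delta/(8b)$ and $A=1+64b/\delta$, and increase $R_0$ so that $\theta R_0\ge6$. Apply (6) and (10), first with $n=\lfloor R/(2b)\rfloor$ and then with $n=\lfloor8R/\delta\rfloor$. Together with anchoring, this gives for $R\ge R_0$

$$u_R(x)\le|x|,\qquad u_R(x)\ge\theta R\ \text{ if }|x|\ge2R,\qquad u_R(x)\ge5R\ \text{ if }|x|\ge AR. \tag{17}$$

Choose a $C^2$ function $\chi$ with $0\le\chi'\le1$ which vanishes on $(-\infty,\theta/2]$, has $\chi'=1$ on $[\theta,4]$, and is constant on $[5,\infty)$. Define

$$V=\sum_RV_R,\qquad V_R=R\,\chi(u_R/R),$$

where $R$ runs over $R_0,2R_0,4R_0,\ldots$. By (17), $V_R$ vanishes on $\{|x|\le\theta R/2\}$ and is constant on $\{|x|\ge AR\}$. In particular, $V$ is finite and vanishes on $\{|x|\le3\}$.

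Let $\mathcal R(x)$ be the set of scales with $\theta R/4\le|x|\le2AR$. Its cardinality is bounded by a constant $n_0$. For $R\notin\mathcal R(x)$, the function $V_R$ is constant on $\{y:d(x,y)\le|x|/2\}$. So by (8), every subsum of $V$ changes by at most $2n_0$ over a distance of at most 1. Chaining along a geodesic shows that it changes by at most $2n_0(1+d(x,y))$ between any $x$ and $y$. This proves the first part of (5).

It remains to estimate $PV(x)-V(x)$ as $|x|\to\infty$. The scales outside $\mathcal R(x)$ together contribute at most

$$2n_0\,\mathsf E_x[1+D;\ D>|x|/2],$$

which tends to zero by (1). For $R\in\mathcal R(x)$, Taylor's formula gives

$$PV_R(x)-V_R(x)\le\chi'\Big(\frac{u_R(x)}R\Big)\big(Pu_R(x)-u_R(x)\big)+\mathsf E_x\min\Big\{\frac{\|\chi''\|_\infty(1+D)^2}{R},\ 1+D\Big\}.$$

The last term tends to zero by (1), since $R\ge|x|/(2A)$. The first term is non-positive by (9), because $\chi'(u_R(x)/R)=0$ when $u_R(x)=8R$. For the scale with $2R\le|x|<4R$ it is at most $-\delta$, by (9) and (17). Hence $PV\le V-\delta/2$ outside a bounded set, and $2V/\delta$ satisfies (5). $\square$

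**Example.** Let $|\mu|\le1/2$ and consider the chain on $\mathbb N_0$ with $P(0,0)=3/4$, $P(0,1)=1/4$ and

$$P(x,x)=\tfrac12,\qquad P(x,x\pm1)=\tfrac14(1\pm\mu(x))\qquad(x\ge1). \tag{18}$$

It is elliptic, reversible and stochastically monotone. For $x\ge1$,

$$W(x,x+1)=1+\frac{\mu(x+1)-\mu(x)}2,\qquad\frac{\pi(x+1)}{\pi(x)}=\frac{1+\mu(x)}{1-\mu(x+1)}. \tag{19}$$

Take $\mu(x)=-\theta\sin^2(\log x)$ with $\theta>0$ arbitrarily small. Then $\limsup r\kappa(r)\le\theta$ and $\limsup\omega(r)\le\theta$. Condition (16) holds because $\sum_{y\le x}\sin^2(\log y)$ grows linearly.

However, $\mu\to0$ uniformly on windows of any fixed width $n$ around the large zeros of $\sin(\log x)$. Tent functions on these windows show that the spectral gap is $O(n^{-2})$ for every $n$. The gap is thus zero, and the chain is not geometrically ergodic (Roberts and Rosenthal 1997). So Theorem 2.5 fails under the curvature bound $-\theta/|x|$, however small $\theta$ is.

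Ellipticity cannot be omitted either. Take $\mu=-1/2$ and divide the probabilities of moving from $x$ by $\log(x+3)$. Then $\omega(r)\to0$ and (16) holds, but the holding probability tends to 1, so there is again no gap.

## 3. Polynomial ergodicity

### 3.1. Hitting times and polynomial moments

We use the following fact from Section 14.2 of Meyn and Tweedie (1993). If $f\ge1$ and $\pi(f)<\infty$, then countably many $f$-regular sets cover $\pi$-almost all of $E$. In particular, there is a bounded set $C$ with $\pi(C)>0$ and

$$\sup_{x\in C}\mathsf E_x\sum_{k<\tau_C}f(X_k)<\infty. \tag{20}$$

**Lemma 3.1.** *Suppose that there are $\eta\ge1$ and $A,R>0$ such that*

$$\mathsf P_x(T_R>n)\le A(1+|x|)n^{-1/\eta} \tag{21}$$

*for all $x$ and all $n$ beyond some fixed value. If $\pi(|x|^{\alpha+\eta\beta})<\infty$, then $\mathbf X$ is polynomially ergodic of order $(\alpha,\beta)$.*

*Proof.* Put $\lambda=\beta+\alpha/\eta$. If $\lambda=0$, use (20) with $f=1$. Otherwise let $\theta=2^{-\lambda-3}/A$ and

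$$f_j(x)=2^{j\lambda}\,\mathsf P_x\big(1+|X_{2^j}|>\theta2^{j/\eta}\big),\qquad f(x)=(1+|x|)^{\eta\lambda}+\sum_{j\ge0}f_j(x).$$

By stationarity and the moment assumption, $\pi(f)<\infty$. Choose $C$ as in (20).

Let $q_n=\sup_{|x|\le R}\mathsf P_x(\tau_C>n)$. Since the ball is small, there are $n_1$ and $\rho>0$ with $q_{n_1}\le1-\rho$. The strong Markov property and (21) give

$$q_{n_1+2n}\le A(1+R+n_1b)n^{-1/\eta}+(1-\rho)q_n.$$

As $q_n$ is non-increasing, it follows that $q_n\to0$. Hence, for large even $n$ and $1+|x|\le\theta n^{1/\eta}$,

$$\mathsf P_x(\tau_C>n)\le\mathsf P_x(T_R>n/2)+q_{n/2}\le2^{-\lambda-1}.$$

Put $a_j(x)=2^{j\lambda}\mathsf P_x(\tau_C>2^j)$. The Markov property at time $2^j$ now yields

$$a_{j+1}(x)\le\tfrac12a_j(x)+2^\lambda f_j(x)$$

for all $x$ and all $j\ge j_0$, with $j_0$ independent of $x$. Summing, we obtain $\mathsf E_x\tau_C^\lambda\le A'f(x)$ for a constant $A'$. Therefore, for $x\in C$,

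$$\mathsf E_x\sum_{k<\tau_C}(k+1)^\lambda=\mathsf E_x\sum_{k<\tau_C}(\tau_C-k)^\lambda=\mathsf E_x\sum_{k<\tau_C}\mathsf E_{X_k}\tau_C^\lambda\le A'\,\mathsf E_x\sum_{k<\tau_C}f(X_k).$$

Finally, $(k+1)^\beta(1+|x|)^\alpha\le(k+1)^\lambda+(1+|x|)^{\eta\lambda}$, so (20) implies (2). $\square$

**Theorem 3.2.** *Assume that $\mathbf X$ has linear drift. Then it is polynomially ergodic of order $(\alpha,\beta)$ if and only if $\pi(|x|^{\alpha+\beta})<\infty$. Moreover, $\pi(|x|^s)<\infty$ for every $s>0$ with $\int_0^\infty t^sh(t)\,dt<\infty$.*

*Proof.* From (5) we get $\mathsf E_xT_R\le V(x)$, so (21) holds with $\eta=1$. Lemma 3.1 gives sufficiency. Necessity is Theorem 3.2 of Jarner and Tweedie (2003).

For the last claim put $U=1+V$. By (6), $U\ge1+\mathsf E_xT_R$ is at least a positive multiple of $1+|x|$. For $z\ge-U$ we have

$$(U+z)^{s+1}\le U^{s+1}+(s+1)U^sz+C_s\big(|z|^{s+1}+1_{\{s>1\}}U^{s-1}z^2\big).$$

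The increments of $U$ have uniformly bounded moments of order $s+1$. Hence $PU^{s+1}\le U^{s+1}-U^s$ outside a bounded set, on which $PU^{s+1}$ is bounded. Theorem 14.3.7 of Meyn and Tweedie (1993) gives $\pi(U^s)<\infty$. $\square$

### 3.2. Chains with curvature of order $|x|^{-2}$

At this order the constant in the curvature bound matters, and it must be compared with the variance of a function that increases at almost unit speed. We call $\sigma^2>0$ a *variance bound* if for each $\sigma_1\in(0,\sigma)$ there is a positive integer $m$ with the following property. For all sufficiently large $|y|$,

$$\mathsf E_y\big[\min\{|w(X_1)-w(y)|,m\}^2\big]\ge\sigma_1^2$$

for every 1-Lipschitz $w$ that satisfies, for some $z$ with $d(y,z)=m$,

$$w(z)-w(y)\ge m-1/m,\qquad Pw(z)-Pw(y)\ge m-1/m. \tag{22}$$

**Lemma 3.3.** (i) *If $\mathbf X$ is elliptic, then $p/4$ is a variance bound.*

(ii) *Let $E$ be $\mathbb N_0$ or a closed convex subset of Euclidean space. Assume that $\omega(r)\to0$ and $\int_0^\infty th(t)\,dt<\infty$. Then the lower limit as $|y|\to\infty$ of the smallest eigenvalue of the covariance matrix of $P(y,\cdot)$, if positive, is a variance bound.*

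*Proof.* (i) Take $m=4$, and let $z_1$ be at distance 1 from $y$ on a geodesic to $z$. By (22), $w\ge w(y)+1/2$ on $B(z_1,1/4)$. Now use (4).

(ii) Assume (22). Put $e=(z-y)/m$ and $f(x)=\langle e,x\rangle-w(x)$. Let $Y\sim P(y,\cdot)$ and $Z\sim P(z,\cdot)$ be independent, and write $Z-Y=me+\Xi$. Then

$$f(Z)-f(Y)\ge\langle e,Z-Y\rangle-\|Z-Y\|\ge-\|\Xi\|^2/(2m).$$

For large $|y|$ we also have $\mathsf E[f(Z)-f(Y)]\le W(y,z)-m+1/m\le2/m$. Thus $\mathsf E|f(Z)-f(Y)|=O(1/m)$, and by independence $\mathsf E|f(Y)-\mathsf Ef(Y)|=O(1/m)$.

The variables $f(Y)-f(y)$ are uniformly square integrable, being bounded by $2\|Y-y\|$. So $\operatorname{var}f(Y)\to0$ uniformly as $m\to\infty$. The standard deviations of $w(Y)$ and $\langle e,Y\rangle$ therefore differ by $o(1)$. Truncation at $m$ changes the second moment of $w(Y)-w(y)$ by $o(1)$ as well. $\square$

**Theorem 3.4.** *Let $\mathbf X$ be elliptic with variance bound $\sigma^2$, and assume that*

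$$\limsup_{r\to\infty}\frac{2r^2\kappa(r)}{\sigma^2}\le c<\infty. \tag{23}$$

*Suppose that $\pi(|x|^s)<\infty$ for some $s\ge0$.*

(i) *If $s>c-1$, then $\mathbf X$ has linear drift. Hence it is polynomially ergodic of order $(\alpha,\beta)$ exactly when $\pi(|x|^{\alpha+\beta})<\infty$, and it is geometrically ergodic if its jumps are exponentially bounded.*

(ii) *If $s\le c-1$, then $\mathbf X$ is polynomially ergodic of order $(\alpha,\beta)$ whenever*

$$\alpha+(1+c-s)\beta<s.$$

*Proof.* Fix $c'>c$. Choose $0<\sigma_2<\sigma_1<\sigma$ with $c'\sigma_2^2>c\sigma^2$, and let $m$ correspond to $\sigma_1$. Choose $\epsilon\in(0,1]$ with $\sigma_1-\epsilon>\sigma_2$. Put

$$k(t)=A\delta+\frac{c'}{\max\{t,r_0\}},\qquad A=\max\{8/p,\ 2/\sigma_2^2\}.$$

By (7) and (23), $K(t,\infty)\le(c\sigma^2+o(1))/(2t)$. We can therefore fix a large $r_0\ge m$ and a small $\delta_0>0$ such that the variance bound applies for $|y|\ge r_0$, condition (13) holds for $\delta\le\delta_0$, and, for $t\ge r_0$ and $\delta\le\delta_0$,

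$$K(t-1,\infty)\le\frac{c'\sigma_2^2}{2t}<\frac1m-\delta,\qquad m\kappa(t-1)\le\frac{pc'}{8t},\qquad e^{-mk(0)}(\sigma_1-\epsilon)^2\ge\sigma_2^2. \tag{24}$$

We claim that $k$ is admissible up to every level, for all $L$ and all $\delta\le\delta_0$. Let $y$ be exceptional, put $t=v(y)$, and consider the geodesics of Lemma 2.2. If $\ell<m$ for arbitrarily small $\zeta$, then (11), (12) and (24) give

$$\gamma(y)\le\delta+m\kappa(t-1)\le pk(t)/8,$$

and (14) applies.

Otherwise $\ell\ge m$ for all small $\zeta$. By (8) and (12), $Pw(x)-Pw(y)\ge\ell-\delta-\zeta$. By (11), $Pw(x)-Pw(z_m)\le\ell-m+K(t-1,\infty)$. Subtracting, and using (11) and (24), we see that (22) holds with $z=z_m$ when $\zeta$ is small. Since $\xi$ differs from $w(X_1)-w(y)$ by at most $\epsilon$, it follows that $\mathsf E_y\xi_m^2\ge(\sigma_1-\epsilon)^2$. Now $\Phi_k(z)\ge e^{-km}kz^2/2$ for $|z|\le m$, so

$$\mathsf E_y\Phi_{k(t)}(\xi_m)\ge\tfrac12\sigma_2^2k(t)\ge\delta+K(t-1,\infty)\ge\gamma(y).$$

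This proves the claim.

We apply Lemma 2.3 with $R=r_1$, noting that $I(t)\le e^{c'+A\delta t}(1+t)^{c'}$. Below, $C$ denotes constants independent of $r,\delta,L$.

(i) Take $c'<s+1$. The right side of (15) is at most

$$Ce^{A\delta r}\big(\delta r^{c'}+r^{c'-1-s}\big).$$

This is less than $c_0$ if we choose first $r$ large and then $\delta$ small. So $u$ is anchored for every $L$, which gives linear drift. Theorem 3.2 and Lemma 2.1 give the remaining assertions.

(ii) Choose $\eta>1+c-s\ge2$ with $\alpha+\eta\beta\le s$, and take $c'<\eta+s-1$. For large $n$ put $L=r=n^{1/\eta}$ and $\delta=L/n=L^{1-\eta}$, so that $\delta L\le1$. The second term in (15) vanishes because $v\le L$. The first is at most

$$CL^{1-\eta}\int(1+|x|\wedge L)^{c'}\pi(dx)\le CL^{1-\eta+c'-s},$$

which tends to zero. So $u$ is anchored for all large $n$, and (10) gives $L\,\mathsf P_x(T_R\ge n)\le|x|$. This implies (21), and Lemma 3.1 completes the proof. $\square$

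Neither part of the theorem can be improved, apart from the boundary cases.

**Proposition 3.5.** *Let $0\le s<c-1$.*

(i) *There is a chain with bounded jumps that satisfies the hypotheses of Theorem 3.4 and is not geometrically ergodic.*

(ii) *If $\alpha+(1+c-s)\beta>s$, there is such a chain that is not polynomially ergodic of order $(\alpha,\beta)$.*

*Proof.* In (18) take $\mu(x)=-c/(2x)+e(x)$ for large $x$, where $e\ge0$ is non-increasing and square summable. By Lemma 3.3, $\sigma^2=1/2$ is a variance bound. By (19), condition (23) holds and

$$\log\pi(x)=-c\log x+2\sum_{y\le x}e(y)+O(1).$$

For (i) take $e=0$. Then $\pi(x)\asymp x^{-c}$ has a moment of order $s$ but no exponential moment.

For (ii) choose $s'\in(s,c-1)$ with $\alpha+(1+c-s')\beta>s'$. For large $j$ put $R_j=2^{j!}$, $y_j=\lfloor R_j/\log R_j\rfloor$ and

$$e(x)=(c-1-s')\frac{\log R_j}{2R_j}\qquad(R_{j-1}<x\le R_j).$$

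The sum $2\sum_{y\le x}e(y)$ is $O(\log R_{j-1})$ at $x=y_j$, having increased by $O(1)$ since $R_{j-1}$. At $x=R_j$ it is $(c-1-s'+o(1))\log R_j$. Hence $\pi(x)\le x^{-1-s'+o(1)}$, so $\pi(|x|^s)<\infty$. Also,

$$\pi([y_j,\infty))\ge\pi([R_j,2R_j])\ge R_j^{-s'+o(1)},\qquad\sum_{y_j/2\le i<y_j}\frac1{\pi(i)}\ge R_j^{1+c+o(1)}.$$

Let $C$ be a non-empty small set. It is finite because the jumps are bounded. Start the chain at $x=\max C$, and let $Z$ count its visits to $[y_j,\infty)$ before $\tau_C$. Kac's formula gives $\pi(x)\mathsf E_xZ=\pi([y_j,\infty))$. The formula for birth–death hitting probabilities gives $\mathsf P_x(Z>0)\le R_j^{-1-c+o(1)}$. By Hölder's inequality, the expectation in (2) is at least

$$\frac{y_j^\alpha\,\mathsf E_xZ^{\beta+1}}{\beta+1}\ge\frac{y_j^\alpha(\mathsf E_xZ)^{\beta+1}}{(\beta+1)\mathsf P_x(Z>0)^\beta}\ge R_j^{\alpha+(1+c-s')\beta-s'+o(1)},$$

which tends to infinity with $j$. $\square$

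## 4. Applications to queueing and Markov chain Monte Carlo

### 4.1. Join-the-shortest-queue networks

Consider $N$ exponential servers, with queue lengths in $E=\mathbb N_0^N$, the $\ell^1$ distance and $o=0$. A customer holding an ordered list of stations joins the shortest queue on the list, ties being broken by the order. In the uniformized chain, each step is one of the following events, drawn independently from a fixed distribution:

- a batch of $M$ customers arrives, where $\mathsf EM<\infty$, and they join in turn, each with a non-empty list;
- server $i$ completes a customer, if it has one, who then rejoins with a new list or leaves;
- nothing happens.

We assume that the chain is irreducible and that the last event has positive probability. Deciding whether such a network is stable is delicate (see Dai, Hasenbein and Kim 2007). The next result needs no description of the stability region. Part (i) is the network form of the moment relation of Kiefer and Wolfowitz (1956), which appears as Proposition 3.5 in Jarner and Tweedie (2003).

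**Proposition 4.1.** *Assume that the network is positive recurrent.*

(i) *If $\alpha+\beta=s>0$, then polynomial ergodicity of order $(\alpha,\beta)$, finiteness of $\pi(|x|^s)$ and finiteness of $\mathsf EM^{s+1}$ are equivalent.*

(ii) *The network is geometrically ergodic if and only if $M$ has an exponential moment.*

(iii) *There is $\rho>0$ such that an irreducible kernel $P'$ is positive recurrent whenever $P'(x,\cdot)$ is within Wasserstein distance $\rho$ of $P(x,\cdot)$ for all $x$.*

*Proof.* The standing assumptions hold, with $D\le\max\{M,2\}$. Apply the same event to the states $x$ and $x+e_j$, where $e_j$ is a unit vector. A customer who joins $i\ne j$ in the first state also joins $i$ in the second. If the customer joins $j$ in the first state, the results are $x+e_j$ and $x+e_j+e_i$ for some $i$.

A service completion acts on both states or on neither, unless it is at $j$ and $x_j=0$. In that case the first state stays at $x$, and the second becomes $x$ or some $x+e_i$. So the distance never exceeds 1, and $\kappa=0$. Theorem 2.4 gives linear drift.

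Part (i) now follows from Theorem 3.2 and from Corollary 3.4 of Jarner and Tweedie (2003). Sufficiency in (ii) is Lemma 2.1. For necessity, $\pi$ has an exponential moment, and by stationarity so does $M$. For (iii), the function $V$ in (5) is $2C$-Lipschitz on a graph. Thus $P'V\le PV+2C\rho$, and Foster's criterion applies when $2C\rho<1$. $\square$

Next suppose that $M=1$, and that each station has positive probability both of an arrival listing only that station and of a completion followed by departure. The chain is then elliptic. Introduce admission control by rejecting an arrival with probability $a(n)$ when $n$ customers are present, where $\sup_na(n)<1$. Positive recurrence is not assumed in the next statement.

**Proposition 4.2.** (i) *If $a(n+1)-a(n)=o(1/n)$, then the controlled network is geometrically ergodic if and only if it has an invariant distribution with an exponential moment.*

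(ii) *Suppose that the uncontrolled network is not positive recurrent. There is $A_0>0$, depending only on that network, with the following property. If $a(n)\to0$, $\limsup n^2|a(n+1)-a(n)|\le A$, and the controlled network is positive recurrent, then $A\ge A_0$ and $\pi(|x|^s)=\infty$ for all $s>A/A_0-1$.*

*Proof.* Use a common uniform variable for the admission decisions at adjacent states with $n$ and $n+1$ customers. The decisions differ with probability $|a(n+1)-a(n)|$, and the distance then increases by at most 1. Thus $\kappa(r)\le\sup_{n\ge r-1}|a(n+1)-a(n)|$, and Theorem 2.5 gives (i).

In (ii), since $a(n)\to0$, the constant $p$ in (4) can be chosen independently of $a$. By Lemma 3.3(i), condition (23) holds with $c=A/A_0$, where $A_0=p/8$. If $\pi(|x|^s)<\infty$ for some $s\ge0$ with $s>c-1$, then the controlled chain has linear drift by Theorem 3.4. The drifts of $V$ under the two kernels differ by $O(a(|x|))\to0$. The uncontrolled network would then be positive recurrent, a contradiction. Taking $s=0$ shows that $c\ge1$. $\square$

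### 4.2. The symmetric random walk Metropolis algorithm

Let $\pi$ have a positive continuous density on $[0,\infty)$, proportional to $x^{-1-r}$ for large $x$, where $r>0$. Let the proposed increment $Z$ have a symmetric density with bounded support and variance $\sigma^2$, bounded below near zero. The standing assumptions hold by Theorem 2.2 of Roberts and Tweedie (1996). The chain is elliptic for a small unit of length, and $\sigma^2$ is a variance bound by Lemma 3.3(ii).

For large $x$, negative increments are accepted, and an increment $z>0$ is accepted with probability $(x/(x+z))^{1+r}$. This probability increases in $x$, with derivative at most $(1+r)z/x^2$. Coupling with a common increment and a common uniform variable gives, for large $x<y$,

$$W(x,y)\le(y-x)\Big(1+\frac{(1+r)\sigma^2}{2x^2}\Big).$$

So (23) holds with $c=1+r$. Letting $s\uparrow r$ in Theorem 3.4(ii) gives polynomial ergodicity of order $(\alpha,\beta)$ whenever $\alpha+2\beta<r$. This range is known, and it is exact by Proposition 4.1 of Jarner and Tweedie (2003). The general theorem thus recovers their diffusive exponent 2 from a one-step coupling and the moments of the target.
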